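# Newton's Method on Curved Lower-Level Solution Sets: Quadratic Convergence Beyond the Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the lower level of a bilevel problem has a manifold of solutions, its Hessian is singular on that manifold. Known quadratic rates then require either a modified Newton system or a spectral gap that forces the manifold to be flat. We show that curvature of the manifold can replace both. For almost every analytic least-squares problem with $r\ge2$ equations and $n>2r$ unknowns, the unmodified Newton iteration converges R-quadratically from all but a vanishing fraction of the points near the solution set. With a vanishing damping factor, the same holds in every dimension for every smooth Polyak–Łojasiewicz function whose solution set is curved. We also characterize when convergence from every nearby point is stable under perturbation. This is possible exactly when the codimension obeys a Radon–Hurwitz bound, and it never happens for a flat solution set. Finally, we identify the limit of the classical hypergradient formula along the damped iterates.

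## 1 Introduction

The optimistic bilevel problem is
$$\min_{x,\;y\in Y^*(x)}f(x,y),\qquad Y^*(x):=\arg\min_{y\in\mathbb R^n}g(x,y).$$
If the lower-level (LL) objective $g(x,\cdot)$ is strongly convex, one inverse Hessian gives both the Newton direction and the classical hypergradient estimate:
$$v=[\nabla^2_{22}g]^{-1}\nabla_2g,\qquad d_x=\nabla_1f-\nabla^2_{12}g\,[\nabla^2_{22}g]^{-1}\nabla_2f.\tag{1}$$

If $Y^*(x)$ has positive dimension, the Hessian is singular on it. Dong, Yang, Yao and Zhang [5] observe that a Newton step still squares the LL residual, provided that
$$\nabla^2_{22}g\;v=\nabla_2g\quad\text{has a solution with}\quad\|v\|=O(\|\nabla_2g\|).\tag{2}$$
They obtain (2) from the assumption, also made for GALET [14], that the nonzero singular values of the Hessian are uniformly bounded away from zero. The proof of their Lemma 1 shows that $Y^*(x)$ is then an affine subspace. Solution sets of overparameterized nonlinear models are usually not affine.

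On general solution manifolds, the known fast methods alter the Newton system. They add a Levenberg–Marquardt or cubic regularizer [15, 16, 11], truncate the Hessian at a known rank [17], or stop conjugate gradients early [12]. Bilevel methods likewise use a pseudoinverse or a ridge term [2, 10]. Rebjock and Boumal [11, Section 4] show by example that the unaltered step can fail.

For the unaltered iteration, Griewank [7] and Izmailov, Kurennoy and Solodov [9] prove linear convergence to singular solutions from starlike domains. Their regularity hypothesis rules out a local error bound, so it does not apply under the Polyak–Łojasiewicz (PL) condition.

### 1.1 Motivation and Contributions

In [5], condition (2) and flatness come from the same hypothesis. We ask whether they belong together.

> *Does the Newton step need a flat solution set, or can the curvature of the solution set make it work?*

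At distance $\rho$ from the solution set, curvature gives the Hessian tangential eigenvalues of order $\rho$. The tangential right-hand side has order $\rho^2$, so the step has order $\rho$. This leads to four results.

1. **Plain Newton converges on generic problems.** For almost every analytic least-squares problem with $2\le r<n/2$, it converges R-quadratically from a set of starting points of density one (Theorem 3.1). This is the main result.
2. **Vanishing damping removes the genericity and dimension conditions.** It suffices that the solution set is curved, as every compact connected analytic manifold is (Theorem 3.2).
3. **Curvature is necessary.** We determine when convergence from every nearby point survives perturbation, and in which dimensions this can occur (Theorem 3.3).
4. **The classical hypergradient has a limit.** It differentiates the LL solution at which a fixed vector stays normal to $Y^*(x)$ (Theorem 3.4).

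To our knowledge, these are the first general superlinear rates at curved solution manifolds for a method that solves the unaltered Newton system exactly.

### 1.2 Notation

Except in Theorem 3.4, $x$ is fixed and omitted. We write $M=Y^*(x)$, $g^*=\min g$ and $H=\nabla^2g$. Norms are Euclidean or spectral, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. The constants $c,C>0$ may change from line to line. They do not depend on the starting point, the iteration index or the tube width $\delta$.

### 1.3 Organization

Section 2 analyzes one Newton step, and Section 3 states the convergence theorems. Section 4 gives closed-form examples, and Section 5 lists limitations. All proofs are in Appendix A.

## 2 Newton Steps Beyond the Spectral Gap

### 2.1 From the Spectral Gap to the Second Fundamental Form

**Assumption 1.** Near $\bar y\in M$, the function $g$ is $C^\infty$, the set $M$ is a smooth manifold of dimension $d\ge1$ and codimension $r=n-d\ge1$, and $\ker\nabla^2g(p)=T_pM$ for $p\in M$.

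This is the Morse–Bott condition. For smooth $g$ it is equivalent to the local PL inequality, apart from the restrictions on $d$ and $r$ [11].

**Definition 2.1.** A normal vector $\nu$ at $p\in M$ is *regular* if the second fundamental form $\langle\nu,\mathrm{II}_p(\cdot,\cdot)\rangle$ is nondegenerate. We call $M$

- *totally curved at $p$* if every nonzero normal at $p$ is regular;
- *curved* if almost every element of the normal bundle is regular;
- *defective* if no normal is regular.

Affine subspaces are defective. The next lemma is classical; compare [8, Lemma 2], the result used in [5].

**Lemma 1.** *A connected analytic manifold is either curved or defective. It is curved if it is compact or contains no line segment.*

### 2.2 The Newton System in Local Coordinates

After permuting coordinates, write $y=(t,z)\in\mathbb R^d\times\mathbb R^r$ so that $M=\{z=\varphi(t)\}$ near $\bar y=(\bar t,\bar z)$. Put
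$$w=z-\varphi(t),\quad \rho=\|w\|,\quad\theta=w/\rho,\quad p_t=(t,\varphi(t)),\quad E_t=\begin{pmatrix}I&0\\ \varphi'(t)&I\end{pmatrix}.$$
The quantities $\rho$, $\operatorname{dist}(y,M)$ and $\|\nabla g(y)\|$ are comparable.

Fix a small closed ball $D_0$ centered at $\bar t$, and let $D$ be the concentric ball of half the radius. Starting points lie in the tube
$$T_\delta=\{y:\ t\in D,\ 0<\rho<\delta\},$$
and fractions of $T_\delta$ refer to volume.

Let $G(t,w)=g(t,\varphi(t)+w)-g^*$. Then
$$G(t,w)=\tfrac12w^\top B_tw+h_t(w)+O(\rho^4),$$
where $B_t\succ0$ and $h_t$ is a cubic form. Define
$$A_t(w)=\sum_{i=1}^r(B_tw)_i\nabla^2\varphi_i(t),\qquad b_t(w)=\tfrac12\nabla_t(w^\top B_tw).$$
The matrix $A_t(w)$ is the second fundamental form for the normal $(-\varphi'(t)^\top B_tw,\,B_tw)$. Set
$$s=\min\{1,\sigma_{\min}(A_t(\theta))\},\qquad\hat\tau=A_t(\theta)^{-1}b_t(\theta),\qquad\Lambda=1+\|\hat\tau\|\le C/s,\tag{3}$$
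where the last two quantities are defined when $s>0$.

**Lemma 2.** *Suppose Assumption 1 holds, $t\in D_0$ and $\rho>0$ is small. Every solution $v=E_t(\tau,\omega)$ of $Hv=\nabla g$ satisfies*
$$\bigl(A_t(\theta)+O(\rho)\bigr)\tau=\rho\,b_t(\theta)+O(\rho^2).\tag{4}$$
*If $\rho\le cs$, then $H$ is invertible and*
$$\|v\|\le C\rho\Lambda,\qquad(\tau,\omega)=\rho(\hat\tau,\theta)+O(\rho^2/s^2).\tag{5}$$
*In this case, for $0\le\eta\le1$, the point $y^+=y-(1-\eta)v$ satisfies*
$$\|w^+-\eta w\|\le C\rho^2\Lambda^2.\tag{6}$$

**Algorithm Design.** We study the iteration
$$y^{k+1}=y^k-(1-\eta_k)[\nabla^2g(y^k)]^{-1}\nabla g(y^k),$$
stopped if it reaches $M$. *Plain Newton* takes $\eta_k=0$. *Damped Newton* takes
$$\eta_k=2^k\,\|\nabla g(y^k)\|\,/\,\|\nabla g(y^0)\|^{1/2}.$$
Neither method uses $d$, $r$ or any problem constant.

## 3 Convergence Analysis

Lemma 2 controls one step from a regular direction. The difficulty is that a full step replaces $\theta$ by a new direction, which may be almost degenerate, and this risk recurs at every iteration.

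Following the direction of approach goes back to Griewank [7]. Here the directions need not settle down, so we track how the Newton map transports volume. The argument is similar in spirit to volume estimates and summability conditions in complex dynamics [6, 3].

### 3.1 Convergence Analysis of Plain Newton

**Theorem 3.1.** *Let $2\le r<n/2$, and let $F_0:U\to\mathbb R^r$ be analytic on an open set $U\subseteq\mathbb R^n$. For Lebesgue-almost every polynomial map $Q:\mathbb R^n\to\mathbb R^r$ of degree at most two, the function*
$$g=\tfrac12\|F_0+Q\|^2$$
*satisfies Assumption 1 at each of its zeros $\bar y$, and the following holds there.*

*For every $\varepsilon\in(0,1)$ and all sufficiently small $\delta$, plain Newton is well defined from all but a fraction $\delta^{\varepsilon/(24n+48)}$ of $T_\delta$. From these points it converges to some $y^\infty\in M$, with*
$$\|y^k-y^\infty\|\le\delta^{(1-\varepsilon)2^k}\qquad\text{for all }k\ge0.$$

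**Remark 1.** The least-squares form is not a restriction. An analytic $g$ satisfying Assumption 1 has $G=\frac12w^\top\tilde B(t,w)w$ with $\tilde B\succ0$ analytic, so one may take $F_0=\tilde B^{1/2}w$. By Fubini's theorem, the result also covers almost every polynomial system of any fixed degree at least two.

### 3.2 Convergence Analysis of Damped Newton

By (6), a small amount of damping keeps the direction almost fixed.

**Theorem 3.2.** *Suppose Assumption 1 holds. There is $C_1$ such that, for small $\delta$, damped Newton is well defined from every $y^0\in T_\delta$ with $s_0\ge C_1\rho_0^{1/6}$. It converges to some $y^\infty\in M$, with*
$$\|y^k-y^\infty\|\le(C\rho_0)^{2^{k-1}}.$$
*The directions $\theta_k$ converge, and $s_k\ge s_0/2$ for all $k$. If $M$ is curved, the excluded fraction of $T_\delta$ tends to zero as $\delta\to0$.*

### 3.3 Convergence from Every Point and Necessity of Curvature

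For $\ell\in\mathbb R^n$, put $g_\ell(y)=e^{\langle\ell,y\rangle}(g(y)-g^*)$. This function has the same minimizers as $g$ and satisfies Assumption 1. As $\ell\to0$, it tends to $g-g^*$ locally with all derivatives.

The Radon–Hurwitz number is $\operatorname{RH}(2^{4i+j}\cdot\text{odd})=8i+2^j$ for $0\le j\le3$. We set $\operatorname{RH}=0$ at nonintegers.

**Theorem 3.3.** *Suppose Assumption 1 holds.*

*(a) If $M$ is totally curved at $\bar y$, then (2) holds near $\bar y$. From every nearby point, plain Newton converges to some $y^\infty\in M$, with $\|y^{k+1}-y^\infty\|\le C\|y^k-y^\infty\|^2$.*

*(b) If $M$ is not totally curved at $\bar y$, then for almost every $\ell$ there are $c>0$ and points arbitrarily close to $\bar y$ at which the Newton system of $g_\ell$ has no solution of norm less than $c$.*

*(c) If $M$ is defective, then the following holds for almost every $\ell$. Whenever $\alpha(\delta)\to0$ as $\delta\to0$, the fraction of $T_\delta$ on which the Newton system of $g_\ell$ has a solution of norm at most $\alpha(\delta)$ tends to zero.*

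*(d) Totally curved solution sets of dimension $d$ and codimension $r$ exist if and only if $r\le\operatorname{RH}(d/2)+1$.*

**Remark 2.** Part (d) rests on a theorem of Adams, Lax and Phillips [1]. The same curvature condition appears in counting rational points near manifolds [13]. The bound forces $r=1$ for odd $d$, and $r\le2\log_2d+1$ in general. Exceptional starting points are therefore unavoidable in most dimensions.

**Remark 3.** Part (c) applies to the affine solution sets of [5]. It does not contradict their theorems, because the perturbation destroys the spectral gap. It shows that (2) is unstable in that setting.

### 3.4 The Classical Hypergradient

**Theorem 3.4.** *Let $f$ be $C^1$ and $g$ jointly $C^\infty$. Suppose $Y^*(x)=\{z=\varphi(x,t)\}$ near $(\bar x,\bar y)$, with $\varphi$ smooth, and $g(\bar x,\cdot)$ satisfies Assumption 1. Let $y^k$ be the iterates of Theorem 3.2 for $g(\bar x,\cdot)$.*

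*Then $\nabla_2g(\bar x,y^k)/\|\nabla_2g(\bar x,y^k)\|$ tends to a regular normal $\nu$ at $y^\infty$. There is a unique smooth local selection $y_\nu(x)\in Y^*(x)$ through $y^\infty$ at which $\nu$ is normal to $Y^*(x)$. The estimate in (1) satisfies*
$$d_x(\bar x,y^k)\longrightarrow\nabla_x\bigl[f(x,y_\nu(x))\bigr]_{x=\bar x}.$$

Thus $d_x$ stays bounded although $\|H^{-1}\|\to\infty$. Derivatives of different selections through $y^\infty$ differ by tangent vectors. The limit is therefore independent of $\nu$ when $\nabla_2f(\bar x,y^\infty)$ is normal to $Y^*(\bar x)$, as it is at an optimistic solution.

Table 1 compares the local guarantees.

| Source | Newton system | Setting | Nearby starting points | Rate |
|---|---|---|---|---|
| [5], exact solves | minimum-norm solution | spectral gap, $M$ affine | all | quadratic |
| [16, 11] | regularized | PL | all | quadratic |
| [17] | rank-truncated | PL, rank known | all | quadratic |
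| [12] | stopped early | PL | all | superlinear |
| [7, 9] | unaltered | no error bound | starlike set | linear |
| Theorem 3.1 | unaltered | generic, $2\le r<n/2$ | density one | R-quadratic |
| Theorem 3.2 | unaltered, step size $\to1$ | PL, curved | density one | R-quadratic |
| Theorem 3.3 | unaltered | PL, totally curved | all | Q-quadratic |

*Table 1: Local convergence at singular solutions.*

## 4 Toy Examples

Let $g(t,z)=\frac12e^t(z-\kappa t^2/2)^2$ on $\mathbb R^2$. One plain Newton step gives exactly
$$t^+=t-\tau,\qquad w^+=w\tau-\tfrac\kappa2\tau^2,\qquad\tau=\frac{w}{2\kappa+w}.$$
If $\kappa=0$, the step is $(t,z)\mapsto(t-1,z)$, however small $z\ne0$ is, and the iterates never approach $M$. If $\kappa\ne0$, then $w^+=3w^2/(8\kappa)+O(w^3)$.

Next, let $g(t,z)=\frac12(z_1-\|t\|^2/2)^2+\frac12z_2^2+\frac13z_2^3$ near the origin. Its solution set is curved. From almost every nearby point, one plain Newton step gives $w_1=0$ and $z_2\neq0$, where the Hessian is singular. So curvature alone cannot replace genericity in Theorem 3.1.

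## 5 Concluding Remarks

Curvature of the LL solution set supplies the short Newton steps that [5] obtains from a spectral gap. Our results are local and assume exact linear solves. They are not oracle-complexity bounds for the full bilevel problem. We have not proved Theorem 3.1 for $n\le2r$. In that range we need either damping or total curvature, and the generic behavior of plain Newton remains open.

## A Proofs of Main Results and Auxiliary Lemmas

### A.1 The Newton System

**Proof of Lemma 1.** The nonregular normals are locally the zeros of an analytic function on the connected normal bundle. They therefore form either a null set or the whole bundle. If $M$ is compact, the position vector at a point farthest from the origin is a normal with definite second fundamental form.

Suppose $M$ is defective. Then the Gauss map $(p,\nu)\mapsto\nu$ has maximal rank $n-j$ for some $j\ge1$. Near a point of maximal rank, it is a submersion onto a manifold $Z$, with $j$-dimensional fibers. The function $\langle p,\nu\rangle$ has differential $\langle p,d\nu\rangle$, so it descends to $Z$. Hence all $p$ in the fiber over $\nu$ induce the same functional on $T_\nu Z$. The fiber thus lies in a $j$-dimensional affine space and is open in it, so $M$ contains a segment. ∎

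**Proof of Lemma 2.** We drop the subscript $t$ from $E,A,B,b$. The chain rule gives $E^\top\nabla g=(G_t,G_w)$ and
$$\mathcal H:=E^\top HE=\begin{pmatrix}G_{tt}-\sum_i(G_w)_i\nabla^2\varphi_i&G_{tw}\\ G_{wt}&G_{ww}\end{pmatrix}.$$
Taylor expansion in $w$ gives
$$G_t=b(w)+O(\rho^3),\qquad G_w=Bw+O(\rho^2),$$
$$G_{tt}=O(\rho^2),\qquad G_{tw}=b'(w)+O(\rho^2),\qquad G_{ww}=B+O(\rho).$$

The second block equation yields $\omega=w+O(\rho^2+\rho\|\tau\|)$. Eliminating $\omega$ and using $b'(w)w=2b(w)$, we obtain
$$\bigl(-A(w)+O(\rho^2)\bigr)\tau=-b(w)+O(\rho^3).$$
This is (4). The matrix on the left is the Schur complement of $G_{ww}$. Since $\det E=1$, for $\rho\le cs$ we have
$$\det H=\rho^d\det B\,\det(-A(\theta))\,\bigl(1+O(\rho/s)\bigr)\ne0.\tag{7}$$

Equation (4) also gives $\|\tau-\rho\hat\tau\|\le C\rho^2\Lambda/s$. Hence $\|\tau\|\le C\rho\Lambda$ and $\|\omega-w\|\le C\rho^2\Lambda$, which proves (5). Finally, $t^+=t-(1-\eta)\tau$ and $w^+=w-(1-\eta)\omega+O(\|\tau\|^2)$, which proves (6). ∎

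### A.2 Convergence Analysis of Plain Newton

Let $\mathcal P$ be the space of cubic forms on $\mathbb R^d\times\mathbb R^r$ that vanish on $\{w=0\}$. Each has a unique expression
$$P(\tau,w)=h(w)+b(w)^\top\tau-\tfrac12\tau^\top A(w)\tau,$$
with $h$ cubic, $b$ quadratic, and $A$ linear with symmetric values. The cubic Taylor term $P_t$ of
$$g(p_t+E_t(\tau,w))-g^*=G\bigl(t+\tau,\ w-\tfrac12\varphi''(t)[\tau,\tau]+O(\|\tau\|^3)\bigr)$$
lies in $\mathcal P$ and has components $h_t,b_t,A_t$.

For $P\in\mathcal P$ and a unit vector $\theta$, define $s,\hat\tau,\Lambda$ as in (3). Let $K$ be the $r\times r$ Schur complement of the block $-A(\theta)$ in $\nabla^2P(\hat\tau,\theta)$. Set
$$J=\min\{1,\ |\det K|\,\Lambda^{-2r}\},\qquad\chi=\min\{s,\ J\Lambda^{-1/2}\},$$
with $\chi=0$ if $s=0$. At a point $y$, these quantities are evaluated at $(P_t,\theta)$.

Let $N(y)=y-H^{-1}\nabla g(y)$ be the Newton map.

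**Lemma 3.** *There is $c_1>0$ such that, on $\mathcal G=\{t\in D_0,\ 0<\rho\le c_1\chi^{2n+1}\}$, the map $N$ is defined and*
$$|\det N'|\ge c\,\rho^r\Lambda^{2r}J.$$

*Proof.* Lemma 2 applies on $\mathcal G$ if $c_1$ is small. Differentiation gives $N'=H^{-1}\nabla^3g(y)[v]$. By (5),
$$E^\top\nabla^3g(y)[v]\,E=\rho\bigl(\nabla^2P_t(\hat\tau,\theta)+O(\rho/s^2)\bigr).$$
Both terms in the parentheses have norm $O(1/s)$. The determinant of this matrix is therefore
$$\rho^n\bigl(\det(-A(\theta))\det K+O(\rho s^{-n-1})\bigr).$$
Divide by (7), and use $|\det A(\theta)|\ge s^d$ and $n+1+d\le2n$. This gives
$$|\det N'|\ge c\rho^r\bigl(|\det K|-C\rho s^{-2n}\bigr).$$
On $\mathcal G$ we have $\rho s^{-2n}\le c_1\chi\le c_1|\det K|$, and the claim follows for small $c_1$. ∎

Put $q=2n+2$ and
$$\psi(\alpha)=\alpha^{-1}\bigl(q+\log(1/\alpha)\bigr)^{-q},\qquad\psi(0)=\infty.$$
This function is decreasing on $[0,1]$. The next lemma reduces convergence to an integrability condition involving only one step.

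**Lemma 4.** *Suppose $g$ is analytic, Assumption 1 holds, and*
$$\int_{D_0}\int_{S^{r-1}}\psi(\chi(P_t,\theta))\,d\theta\,dt<\infty.\tag{8}$$
*Then the convergence statement of Theorem 3.1 holds.*

*Proof.* **Step 1: transport of volume.** Let $\mathcal U=\{t\in D_0,\ 0<\rho<\rho_*\}$ for a small $\rho_*<e^{-2}$. Decrease $c_1$ so that $\mathcal G\subset\mathcal U$. The function $\mu(\rho)=\rho^r\log^2(1/\rho)$ increases on $(0,\rho_*)$. On $\mathcal U$, define
$$d\lambda=\frac{dy}{\mu(\rho)}=dt\,d\theta\,\frac{d\rho}{\rho\log^2(1/\rho)}.$$
By (8), $\int\psi(\chi)\,d\lambda<\infty$.

Let $y\in\mathcal G$ with $N(y)\in\mathcal U$. By (6), $\rho^+\le C\rho^2\Lambda^2$, and this bound lies in $[\rho^2,\rho_*)$ if $c_1$ is small. Hence $\mu(\rho^+)\le C\rho^r\Lambda^{2r}\mu(\rho)$. Lemma 3 then gives
$$\frac{J(y)}{\mu(\rho)}\le C\,\frac{|\det N'(y)|}{\mu(\rho^+)}.$$

We next bound the number of preimages in $\mathcal G$. Gabrielov's theorem states that the fibers of a linear projection of a bounded subanalytic set have a bounded number of connected components [4, Theorem 3.14]. Apply it to the projection onto $y^+$ of
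$$\{(y,y^+):\ y\in\mathcal U,\ \|y^+-y\|\le1,\ \det H(y)\ne0,\ H(y)(y-y^+)=\nabla g(y)\}.$$
Each point of $\mathcal G$ is isolated in its fiber, by Lemma 3. So $N|_{\mathcal G}$ has bounded multiplicity.

The area formula now gives, for measurable $\Phi\ge0$ vanishing outside $\mathcal U$,
$$\int_{\mathcal G}J\,(\Phi\circ N)\,d\lambda\le C\int\Phi\,d\lambda.\tag{9}$$

**Step 2: the exceptional set.** Let $\Omega_k$ be the set of $y^0\in T_\delta$ with $y^0,\dots,y^{k-1}\in\mathcal G$ and $y^k\in\mathcal U$. On $\Omega_k$, put $\Pi_k=J_0\cdots J_{k-1}\in(0,1]$. Applying (9) $k$ times gives
$$\int_{\Omega_k}\Pi_k\,\psi(\chi_k)\,d\lambda\le C^{k+1}.$$

Put $L=\log(1/\delta)$ and $\Delta=\varepsilon L/(12n+24)$. The uniform probability on $T_\delta$ has density at most $CL^2$ with respect to $\lambda$. By Markov's inequality and a union bound,
$$\Pi_k\psi(\chi_k)\le e^{(k+1)\Delta}\quad\text{for every $k$ with }y^0\in\Omega_k,\tag{10}$$
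except on a fraction at most
$$CL^2\sum_{k\ge0}(Ce^{-\Delta})^{k+1}\le e^{-\Delta/2}=\delta^{\varepsilon/(24n+48)}.$$
Here and below $\delta$ is small, so $\Delta$ is large.

**Step 3: the remaining orbits.** Fix $y^0$ satisfying (10). Put $a_k=\log(1/\Pi_k)\ge0$ and $l_k=\log(1/\chi_k)\ge0$. We prove by induction that, until the iteration reaches $M$, we have $y^0\in\Omega_k$ and
$$\frac{a_k}{2^k}+\frac12\sum_{i<k}\frac{\log\Lambda_i}{2^{i+1}}\le\Delta\sum_{i<k}\frac{i+1}{2^i}\le4\Delta.\tag{11}$$

This holds for $k=0$. Suppose it holds up to $k$. By (10),
$$l_k-q\log(q+l_k)\le a_k+(k+1)\Delta\le5\Delta2^k.$$
For large $\Delta$, this implies $l_k\le10\Delta2^k$, and then $q\log(q+l_k)\le(k+1)\Delta$. Therefore
$$l_k\le a_k+2(k+1)\Delta\le6\Delta2^k.\tag{12}$$
Since $\chi_k\le J_k\Lambda_k^{-1/2}$, it follows that
$$a_{k+1}+\tfrac12\log\Lambda_k\le a_k+l_k\le2a_k+2(k+1)\Delta.$$
Dividing by $2^{k+1}$ gives (11) at $k+1$.

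It remains to show that the orbit stays in the required region. By (6), $\rho_{i+1}\le C\rho_i^2\Lambda_i^2$ for $i<k$. Together with (11), this yields
$$2^{-k}\log(1/\rho_k)\ge L-\log C-16\Delta\ge L-17\Delta.$$
Since $L\ge(12n+24)\Delta$, inequality (12) gives $\rho_k\le c_1\chi_k^{2n+1}$. Thus $y^k\in\mathcal G$, and (5) gives
$$\|y^{k+1}-y^k\|\le C\rho_k/\chi_k\le C\exp\bigl(-2^k(L-23\Delta)\bigr).$$

The sum of these bounds over all indices at least $k$ is at most
$$\exp\bigl(-2^k(L-24\Delta)\bigr)\le\delta^{(1-\varepsilon)2^k}.$$
In particular $\|y^{k+1}-y^0\|\le\delta^{1-\varepsilon}$, so $y^{k+1}\in\mathcal U\cup M$. This closes the induction. The same sum gives the stated rate, and the limit lies in $M$ because $\rho_k\to0$. ∎

To verify (8), we need two elementary estimates. Throughout, $0<\alpha\le1$.

**Lemma 5.** *(a) Let $Z_1,\dots,Z_j\ge0$ be adapted to a filtration $(\mathcal F_i)$, with $\Pr(Z_i<\alpha\mid\mathcal F_{i-1})\le C\alpha\log(e/\alpha)$ for all $\alpha$. Then*
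$$\Pr(Z_1\cdots Z_j<\alpha)\le C'\alpha\log^{2j}(e/\alpha).$$

*(b) Let $X\in\mathbb R^d$ have bounded density and bounded support. Let $\pi$ be a quadratic polynomial whose quadratic part has a symmetric matrix with $\sigma_2>0$. Then*
$$\Pr\bigl(|\pi(X)|<\alpha\sqrt{\sigma_1\sigma_2}\bigr)\le C\alpha\log(e/\alpha),$$
*where $C$ depends only on $d$ and the two bounds on $X$.*

*Proof.* (a) For $0<\gamma<1$, integrating the tail gives
$$\mathbb E\bigl[\min\{1,Z_i\}^{\gamma-1}\mid\mathcal F_{i-1}\bigr]\le C/\gamma^2.$$
By Markov's inequality, the probability is at most $\alpha^{1-\gamma}(C/\gamma^2)^j$. Take $\gamma=1/\log(e^2/\alpha)$.

(b) It suffices to bound Lebesgue measure in a fixed ball. Diagonalize the quadratic part, and fix all coordinates except the two leading ones. Complete the squares and rescale these two by $\sqrt{\sigma_1}$ and $\sqrt{\sigma_2}$. With $\gamma=\alpha\sqrt{\sigma_1\sigma_2}$, the condition becomes
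$$|\xi_1^2-m(\xi_2)|<\gamma,\qquad m(\xi_2)=m_0\pm\xi_2^2,$$
where $\xi_2$ ranges over an interval of length $C\sqrt{\sigma_2}$.

For fixed $\xi_2$, the admissible $\xi_1$ have measure at most $C\gamma(\gamma+|m(\xi_2)|)^{-1/2}$. Also, $|m(\xi_2)|\ge(|\xi_2|-m_1)^2$ for some $m_1\ge0$. Integrating over $\xi_2$ gives at most
$$C\gamma\log\bigl(2+\sqrt{\sigma_2/\gamma}\bigr)\le C\gamma\log(e/\alpha).$$
Divide by the Jacobian $\sqrt{\sigma_1\sigma_2}$. ∎

**Lemma 6.** *If $2\le r<d$, then $\int_{\mathcal K}\psi(\chi(P,\theta))\,dP$ is finite for every bounded measurable $\mathcal K\subset\mathcal P$, uniformly in $\theta$.*

*Proof.* Rotations of $w$ preserve $\chi$ and Lebesgue measure on $\mathcal P$, so we may take $\theta=e_1$. Enlarging $\mathcal K$, let the coefficients of $P$ be independent and uniform on a bounded interval. It suffices to prove
$$\Pr(\chi<\alpha)\le C\alpha\log^{2n}(e/\alpha),\tag{13}$$
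because summing over dyadic $\alpha$ then gives $\mathbb E\,\psi(\chi)\le C\sum_{j\ge1}j^{-2}$.

Write $A_i=A(e_i)$, $\beta=b(e_1)$ and $\tau=\hat\tau=A_1^{-1}\beta$. Then
$$K=S+W^\top A_1^{-1}W,\qquad S=\nabla_w^2(h+\tau^\top b)(e_1),$$
where $W$ has columns $W_i=\partial_ib(e_1)-A_i\tau$. In particular, $W_1=\beta$. We express determinants as products of pivots, meaning ratios of consecutive leading principal minors. The estimates below also show that the pivots are almost surely nonzero.

**Small $s$.** Condition on the off-diagonal entries of $A_1$ and reveal its diagonal entries in order. Each pivot has bounded conditional density. By Lemma 5(a), the bound (13) holds with $|\det A_1|$ in place of $\chi$.

Now $s\ge c|\det A_1|$ and $\Lambda^{-1/2}\ge cs$. It therefore remains to prove (13) with $|\det K|\Lambda^{-2r-1/2}$ in place of $\chi$.

**The event $\|\tau\|<1$.** Here $\Lambda<2$. The coefficients of $w_1^3,w_1w_2^2,\dots,w_1w_r^2$ in $h$ shift the diagonal entries of $K$ independently. They affect neither $\tau$ nor the other entries of $K$. The preceding pivot argument applies.

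**The event $\|\tau\|\ge1$: the first pivot.** Let $\pi_1,\dots,\pi_r$ be the pivots of $K$, and let $\zeta=\partial_1^2h(e_1)$. Then $\pi_1=\zeta+3\tau^\top\beta$. Define
$$\pi_1'=\zeta+2\tau^\top\beta,\qquad Z_1=\min\{|\pi_1|,|\pi_1'|\}/\|\tau\|^2.$$

Fix $\zeta$ and substitute $\beta=A_1\tau$, so that $d\beta=|\det A_1|\,d\tau$. For fixed $\tau$ of length $R\ge1$, rotate $\mathbb R^d$ so that $\tau$ lies on the first axis. Since $\beta$ is bounded, the first column of $A_1$ is $O(1/R)$, and so $|\det A_1|\le C/R$. The event $Z_1<\alpha$ further confines the entry $(A_1)_{11}$ to two intervals of length at most $\alpha$. Hence
$$\Pr(\|\tau\|\ge1,\ Z_1<\alpha)\le C\int_1^\infty R^{-1}R^{-(d-1)}\min\{\alpha,R^{-1}\}\,R^{d-1}\,dR=C\alpha\log(e/\alpha).$$

**The event $\|\tau\|\ge1$: the other pivots.** Let $\mathcal F_0$ be trivial, and let $\mathcal F_i$ be generated by $h,b,A_1,\dots,A_i$ for $i\ge1$. For $i\ge2$, given $\mathcal F_{i-1}$, the vector $W_i/\|\tau\|$ has uniformly bounded density and support. The pivot $\pi_i$ is a quadratic polynomial in $W_i$, whose quadratic part has matrix
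$$\Gamma_i=A_1^{-1}-A_1^{-1}W_{<i}K_{<i}^{-1}W_{<i}^\top A_1^{-1}.$$
Here $W_{<i}$ consists of the first $i-1$ columns of $W$, and $K_{<i}$ is the corresponding leading block of $K$. By Lemma 5(b),
$$Z_i=\frac{|\pi_i|}{\|\tau\|^2\sqrt{\sigma_1(\Gamma_i)\sigma_2(\Gamma_i)}}$$
satisfies the hypothesis of Lemma 5(a).

The matrix $\Gamma_i$ agrees with $A_1^{-1}$ on a subspace of dimension at least $d-r+1\ge2$. Therefore $\sigma_2(\Gamma_i)\ge1/\|A_1\|\ge c$. Moreover, $\Gamma_2=A_1^{-1}-\tau\tau^\top/\pi_1$, so $\Gamma_2\beta=(\pi_1'/\pi_1)\tau$. This gives $\sigma_1(\Gamma_2)\ge c\|\tau\|\,|\pi_1'/\pi_1|$.

Multiplying the pivots, we obtain
$$|\det K|\ge c\,|\pi_1\pi_1'|^{1/2}\|\tau\|^{2r-3/2}Z_2\cdots Z_r\ge c\,\Lambda^{2r+1/2}Z_1\cdots Z_r.$$
Set every $Z_i=1$ on $\{\|\tau\|<1\}$ and apply Lemma 5(a). This proves (13). ∎

**Proof of Theorem 3.1.** Write $F=F_0+Q$, and let $Q_0,Q_1,Q_2$ be the homogeneous parts of $Q$. Fix one of the finitely many choices of the coordinates $z$.

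Wherever $\partial_zF(y)$ is invertible, the level set of $F$ through $y$ is a graph with slope $-(\partial_zF)^{-1}\partial_tF$. Let $E$ be the corresponding matrix from Section 2.2. The cubic form of $\frac12\|F-F(y)\|^2$ at $y$ is
$$P_y(\tau,w)=\tfrac12\bigl\langle\partial_zF(y)\,w,\ F''(y)[E(\tau,w),E(\tau,w)]\bigr\rangle.$$
It does not depend on $Q_0$.

For fixed $y$, the map $(Q_1,Q_2)\mapsto(F'(y),F''(y))$ is an affine bijection with constant Jacobian. For fixed $F'(y)$, the map $F''(y)\mapsto P_y$ is linear. It is onto $\mathcal P$, because every element of $\mathcal P$ is a sum of quadratic forms multiplied by coordinates of $w$.

Let $U_j$ be compact sets exhausting $U$, and put
$$X_j=\{y\in U_j:\ \|(\partial_zF(y))^{-1}\|\le j\}.$$
When $y\in X_j$ and $\|Q_1\|,\|Q_2\|\le j$, these surjections range over a compact family. They therefore send Lebesgue measure on a bounded set to measures with uniformly bounded density and support. Since $d=n-r>r$, Lemma 6 and Fubini's theorem give
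$$\int_{\|Q_1\|,\|Q_2\|\le j}\int_{X_j}\int_{S^{r-1}}\psi(\chi(P_y,\theta))\,d\theta\,dy\,dQ_1\,dQ_2<\infty.$$

Thus, for almost every $(Q_1,Q_2)$, the integral over $(y,\theta)$ is finite for every $j$ and every choice of $z$. Apply the coarea formula to $F-Q_0$. For almost every $Q_0$, the corresponding integrals over $X_j\cap F^{-1}(0)$ are all finite. By Sard's theorem, $0$ is also a regular value of $F$ for almost every $Q_0$.

For such $Q$, Assumption 1 and (8) hold around every zero of $g$. Lemma 4 completes the proof. ∎

### A.3 Convergence Analysis of Damped Newton

**Proof of Theorem 3.2.** The factor $\eta_k$ is comparable to $2^k\rho_0^{-1/2}\rho_k$. Choose $C_2$ so that
$$a_k:=C_2\,2^{k+1}\rho_0^{-1/2}\rho_k\ge4\eta_k.$$
For small $\delta$, we have $a_0=2C_2\rho_0^{1/2}<1$. We prove by induction that
$$t_k\in D_0,\qquad s_k\ge s_0/2,\qquad 0<a_k\le a_0^{2^k}.$$

Suppose these hold up to $k$. Then $\eta_k\le1$ and $\rho_k\le\rho_0\le cs_k$, so Lemma 2 applies. By (6),
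$$\frac{\|w_{k+1}-\eta_kw_k\|}{\eta_k\rho_k}\le C\,2^{-k}\rho_0^{1/2}s_0^{-2}\le C\,C_1^{-3}\,2^{-k}s_0,$$
where $C$ is independent of $C_1$. For large $C_1$, it follows that $0<\rho_{k+1}\le2\eta_k\rho_k$, and hence $0<a_{k+1}\le a_k^2$. We also obtain
$$\|\theta_{k+1}-\theta_k\|\le C\,C_1^{-3}2^{-k}s_0,\qquad\|y^{k+1}-y^k\|\le C\rho_k/s_0\le C\,2^{-k}\rho_0^{1/3}a_k.$$

The function $s$ is Lipschitz in $(t,\theta)$. Summing the last two bounds gives $t_{k+1}\in D_0$ and $s_{k+1}\ge s_0/2$, provided $C_1$ is large and $\delta$ is small. This closes the induction. The same bounds show that $\theta_k$ converges and that
$$\|y^k-y^\infty\|\le a_k\le(4C_2^2\rho_0)^{2^{k-1}}.$$

The excluded fraction is at most the normalized measure of $\{s<C_1\delta^{1/6}\}$ in $D\times S^{r-1}$. This tends to the measure of $\{s=0\}$, which is zero when $M$ is curved. ∎

### A.4 Convergence from Every Point and Necessity of Curvature

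**Proof of Theorem 3.3.** (a) By compactness of the sphere, $s$ is bounded below near $\bar t$. Lemma 2 gives $\|v\|\le C\rho$ and $\rho^+\le C\rho^2$. The iterates therefore stay in the chart and converge, with
$$\|y^{k+1}-y^\infty\|\le C\rho_{k+1}\le C\rho_k^2\le C\|y^k-y^\infty\|^2.$$

(b) Suppose $A_t(\theta)a=0$ for a unit vector $a$. Passing from $g$ to $g_\ell$ multiplies $B_t$ and $A_t$ by $e^{\langle\ell,p_t\rangle}$. It replaces $a^\top b_t(\theta)$ by
$$e^{\langle\ell,p_t\rangle}\Bigl(a^\top b_t(\theta)+\tfrac12\,\theta^\top B_t\theta\,\langle\ell,E_t(a,0)\rangle\Bigr).$$
This is nonzero for $\ell$ outside an affine hyperplane. For such $\ell$, multiply (4) by $a^\top$. Every solution of the Newton system at $p_t+(0,\rho\theta)$ then satisfies
$$\|v\|\ge\|\tau\|\ge c(t,\theta,\ell)>0$$
for all small $\rho$. Taking $t=\bar t$ proves (b).

(c) If $M$ is defective, the argument in (b) applies to every $(t,\theta)$. By Fubini's theorem, for almost every $\ell$ its conclusion holds at almost every $(t,\theta)$. Dominated convergence gives the claim.

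(d) Adams, Lax and Phillips [1] proved that the largest dimension of a space of real symmetric $d\times d$ matrices whose nonzero members are all invertible is $\operatorname{RH}(d/2)+1$. Total curvature makes $\{A_{\bar t}(w):w\in\mathbb R^r\}$ such a space of dimension $r$.

Conversely, let $A_1,\dots,A_r$ be a basis of such a space. Then $g=\frac12\sum_i(z_i-\frac12t^\top A_it)^2$ satisfies Assumption 1, and its solution set is totally curved everywhere. ∎

### A.5 The Classical Hypergradient

**Proof of Theorem 3.4.** Let $(t,\theta)$ be the limit of $(t_k,\theta_k)$, and put $\xi=B_t\theta$. We have
$$\nabla_2g=(G_t-\varphi_t^\top G_w,\ G_w).\tag{14}$$
So the normalized gradients converge to a multiple $\nu$ of $(-\varphi_t^\top\xi,\xi)$. This normal is regular because $s_k\ge s_0/2$.

The vector $\nu$ stays normal exactly when $\varphi_t(x,t)^\top\xi$ stays constant. The implicit function theorem therefore gives $y_\nu$. Fix a direction $\dot x$, and let dots on $\varphi$ denote partial derivatives in that direction. Then
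$$y_\nu'(\bar x)\dot x=E_t\bigl(-A_t(\theta)^{-1}\dot\varphi_t^\top\xi,\ \dot\varphi\bigr).\tag{15}$$

At $y^k$, write $-H^{-1}\nabla^2_{21}g\,\dot x=E(\tau,\dot\varphi+\omega)$. Differentiate (14) in $x$ with $y$ fixed, so that $w$ changes at rate $-\dot\varphi$. Since $G$ vanishes to second order at $w=0$ for every $x$, we have $G_{tx}=O(\rho^2)$ and $G_{wx}=O(\rho)$. We obtain
$$\mathcal H\,(\tau,\omega)=\bigl(\dot\varphi_t^\top Bw+O(\rho^2),\ O(\rho)\bigr).$$

Eliminating $\omega$ as in Lemma 2 gives
$$\bigl(A_{t_k}(\theta_k)+O(\rho_k)\bigr)\tau=-\dot\varphi_t^\top B_{t_k}\theta_k+O(\rho_k),\qquad\omega=O(\rho_k+\rho_k\|\tau\|).$$
Hence $-H^{-1}\nabla^2_{21}g\,\dot x$ tends to (15). Substituting in (1) and applying the chain rule proves the theorem. ∎
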